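# On Luck and Policy in Time-Varying VAR Models: Decomposition, Optimal Estimation and Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-varying vector autoregressive (VAR) models are used to ask whether a fall in volatility came from smaller shocks ("luck") or from a change in the autoregressive coefficients ("policy"). This paper asks how accurately the contribution of each can be measured. Chaining the usual counterfactual from date to date makes the policy contribution a line integral along the parameter path. We study it in stable VARs whose coefficient paths lie in a Sobolev ball of known order $s>1$. The innovations are martingale differences with eight moments and nonrandom conditional moments up to order four. Their covariance matrices form an arbitrary deterministic sequence, bounded above and away from singularity. For every such sequence we find, up to constants, the minimax error of a statistician who knows it. For $s=2$ this error is $T^{-1/2}$ under smooth volatility, $T^{-3/8}$ under a variance break between the periods compared, and $T^{-1/4}$ at worst. If $s\ge 3/2$, one estimator matches this benchmark for every sequence without knowing it. If $s<3/2$, the smallest possible worst-case loss is a factor of order $T^{(3-2s)/(4s+6)}$. The lower bounds use Gaussian innovations. For $s>3/2$ we also give asymptotically valid confidence intervals whose length adapts to the volatility sequence.

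**Keywords:** Great Moderation; Time-Varying VAR; Counterfactual Decomposition; Minimax Estimation

**JEL Classification:** C14, C32, E52

## 1 Introduction

VAR models are the main reduced-form tool in the debate on the Great Moderation. A standard exercise fits one VAR to an early period and another to a late one, and then exchanges their innovation covariance matrices (Stock and Watson, 2002; Ahmed, Levin and Wilson, 2004). The resulting change in variance is credited to luck, and the rest to the transmission mechanism. We call the second part "policy" for short, although a structural reading needs care (Benati and Surico, 2009). The exercise has two answers, depending on which component is exchanged first, and they can be far apart.

A time-varying VAR can remove this ambiguity, because it records the order in which the changes took place. Primiceri (2005) computes counterfactuals in a Bayesian model of this kind. Yan, Gao and Peng (2021) give a frequentist theory for VARs whose coefficients and covariance matrix are smooth functions of time. It includes a joint pointwise limit theorem and a $\sqrt T$-consistent estimator of averaged coefficients. Their application finds support for both luck and policy, but does not apportion the change between them.

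This paper asks how well that can be done. We chain the counterfactual over adjacent dates, as in a Divisia index (Hulten, 1973) or the continuous decomposition of Horiuchi, Wilmoth and Pletcher (2008). The resulting parameter integrates the volatility path against the derivative of a nonlinear function of the coefficient path. It is therefore not covered by results on time averages of local parameters (Zhang and Wu, 2012; Yan, Gao and Peng, 2021; Mies, 2023). Since the Great Moderation is often described as a variance break (McConnell and Perez-Quiros, 2000), we impose no smoothness on the volatilities.

Two statistical literatures are close to ours. With known volatilities the problem is nearly that of a linear functional over an ellipsoid. We take the two-point lower bound and the use of a worst-case bias in confidence intervals from that theory (Donoho, 1994; Armstrong and Kolesár, 2018). With unknown volatilities the functional is bilinear. Our truncated series estimator follows work on quadratic functionals (Bickel and Ritov, 1988; Donoho and Nussbaum, 1990; Laurent, 1996), and our comparison of two mixtures with common random signs follows Robins et al. (2009). Those results on nonlinear functionals assume smoothness of the unknown functions. Here one of the two functions is only bounded, and optimality is measured separately at each of its values. We know of no earlier optimality theory for the luck and policy decomposition.

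The paper makes three contributions. They hold under Assumptions 1 and 2 below, with Gaussian innovations in the lower bounds. First, we give an explicit quantity $\rho_T(\Omega)$ that is, for each volatility sequence $\Omega$, the order of the minimax error when $\Omega$ is known. Second, we determine the cost of not knowing $\Omega$. It is a bounded factor exactly when the Sobolev order of the coefficients is at least $3/2$, and we find its exact order below that threshold. Third, above the threshold we construct confidence intervals of length $O_P(\rho_T(\Omega))$ that are asymptotically valid uniformly over volatility sequences.

Section 2 presents the model, the decomposition and the estimation theory. Section 3 treats inference, Section 4 works out examples, and Section 5 concludes. Appendix A proves the main results, using lemmas proved in Appendix B.

We use the following notation. $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|Y\|_{L^q}=(E\|Y\|^q)^{1/q}$. For matrix functions on $[0,1]$,
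$$\langle v_1,v_2\rangle=\int_0^1\mathrm{tr}(v_1^\top v_2)\,d\tau,\qquad \|v\|_2^2=\langle v,v\rangle,\qquad v[k]=\int_0^1v(\tau)e^{-2\pi ik\tau}d\tau .$$
$H^s$ is the $L^2$ Sobolev space of order $s$ on $(0,1)$. The positive constants $M$ and $c$ may change from line to line. Unless a path is said to be fixed, all orders of magnitude are uniform over the models allowed by the assumptions.

## 2 The Time-Varying VAR($p$) Model

We observe $x_{-p+1},\dots,x_T\in\mathbb R^d$ from
$$x_t=a(\tau_t)+\sum_{j=1}^pA_j(\tau_t)x_{t-j}+\eta_t=A(\tau_t)z_{t-1}+\eta_t,\qquad \eta_t=\omega_t\epsilon_t. \tag{2.1}$$
Here $\tau_t=t/T$, $A=[a,A_1,\dots,A_p]$, $z_t=(1,X_t^\top)^\top$ and $X_t=(x_t^\top,\dots,x_{t-p+1}^\top)^\top$. Write $\Omega_t=\omega_t\omega_t^\top$. A matrix $A$ is *stable* if its companion matrix $\Phi$ has spectral radius below one. Fix $s>1$, $L>0$, $0<c_1<c_2$, and a compact set $\Theta$ of stable matrices with nonempty interior.

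**Assumption 1.**

1. $A(\cdot)$ belongs to the set $\mathcal A$ of paths $[0,1]\to\Theta$ with $\|A'\|_{H^{s-1}}\le L$.
2. The $\omega_t$ are nonrandom, and $\Omega=(\Omega_1,\dots,\Omega_T)$ belongs to the set $\mathcal O_T$ of sequences with all eigenvalues in $[c_1,c_2]$.
3. For $t\le0$ the parameters are $A(0)$ and $\omega_1$, and $x_t$ is the causal solution of (2.1).

**Assumption 2.** $\{\epsilon_t,\mathcal F_t\}$ is a martingale difference sequence (m.d.s.) with $E[\epsilon_t\epsilon_t^\top|\mathcal F_{t-1}]=I_d$. Its conditional third and fourth moments are nonrandom, and $\sup_tE\|\epsilon_t\|^8\le M$.

The twice continuously differentiable paths of Yan, Gao and Peng (2021) satisfy Assumption 1 with $s=2$ and suitable constants. Assumption 1.2 also allows breaks and erratic movements. Assumption 2 strengthens the conditions of their joint limit theorem by asking for eight moments.

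### 2.1 The Decomposition

Fix $e\ne0$, so that $e^\top x_t$ is the variable of interest. Put
$$\mathcal G(A)=\sum_{j=0}^\infty\Psi_j^\top ee^\top\Psi_j,\qquad \Psi_j=J\Phi^jJ^\top,\qquad J=[I_d,0],\qquad G(\tau)=\mathcal G(A(\tau)).$$
Let $\Omega(\tau)=\Omega_t$ on $\mathcal J_t=(\tau_{t-1},\tau_t]$. The local variance $V(\tau)=\mathrm{tr}\{G(\tau)\Omega(\tau)\}$ is the sum of the squared structural impulse responses of $e^\top x_t$. It is the same under short-run and long-run identification.

Describe the early and late periods by probability densities $f_0,f_1\in C_c^\infty(0,1)$, with the support of $f_0$ strictly to the left of that of $f_1$. The function $w(\tau)=\int_0^\tau(f_0-f_1)$ equals one between the two periods. Integration by parts splits the change $\Delta=\int(f_1-f_0)V$ as $\Delta=\Pi+\Lambda$, where
$$\Pi=\int_0^1w(\tau)\,\mathrm{tr}\{G'(\tau)\Omega(\tau)\}\,d\tau,\qquad \Lambda=\sum_{t=1}^{T-1}w(\tau_t)\,\mathrm{tr}\{G(\tau_t)(\Omega_{t+1}-\Omega_t)\}. \tag{2.2}$$
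The *policy contribution* $\Pi$ values each change in the coefficients at the volatility then in force. The *luck contribution* $\Lambda$ does the reverse. Under rough volatility $V(\tau_t)$ need not be close to the actual variance at date $t$, but (2.2) still decomposes the actual change between the periods.

**Proposition 2.1.** *Under Assumptions 1 and 2,*
$$\frac1T\sum_{t=1}^T\{f_1(\tau_t)-f_0(\tau_t)\}\mathrm{Var}(e^\top x_t)=\Pi+\Lambda+O(T^{-1}).$$

### 2.2 Estimation

The first step is a local linear fit on disjoint windows. Split $\{1,\dots,T\}$ into $N=\lfloor\sqrt T/\log T\rfloor$ consecutive blocks $\mathcal T_b$ whose sizes differ by at most one. Let $I_b=\bigcup_{t\in\mathcal T_b}\mathcal J_t$. For $\tau\in I_b$, let $\ell(\tau)$ be $N$ times the signed distance of $\tau$ from the midpoint of $I_b$. In each block, regress $x_t$ on
$$z_t^*=(z_{t-1}^\top,\ \ell(\tau_t)z_{t-1}^\top)^\top$$
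by least squares, with coefficients $[\widehat A_{b,0},\widehat A_{b,1}]$. Set $\widehat A(\tau)=\widehat A_{b,0}+\ell(\tau)\widehat A_{b,1}$ on $I_b$, and $\widehat\eta_t=x_t-\widehat A(\tau_t)z_{t-1}$.

For the second step, fix $\chi\in C_c^\infty(0,1)$ equal to one on a neighbourhood of the support of $w$. Put
$$g=\chi G,\qquad u=w\Omega,\qquad \widehat g=\chi\,\mathcal G(\widehat A),\qquad \widehat u(\tau)=w(\tau)\widehat\eta_t\widehat\eta_t^\top\ \text{ on }\mathcal J_t .$$
Since $\Pi=\langle g',u\rangle$, we define
$$\widehat\Pi=\sum_{|k|\le K}2\pi ik\,\mathrm{tr}\{\widehat g[k]\,\widehat u[-k]\},\qquad K=\big\lfloor\min\{T^{1/(2s)},\,T^{2/(2s+3)}\}\big\rfloor. \tag{2.3}$$
Let $\widehat u^\circ$ be $\widehat u$ with $f_1-f_0$ in place of $w$, and set
$$\widehat\Delta=\sum_{|k|\le N}\mathrm{tr}\{\widehat g[k]\,\widehat u^\circ[-k]\},\qquad \widehat\Lambda=\widehat\Delta-\widehat\Pi.$$
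All estimators are set to zero if a block regression is singular or its fit is unstable somewhere on the closed block. This event has probability tending to zero.

### 2.3 On Optimal Accuracy

The difficulty of the problem is measured by
$$\rho_T(\Omega)=|w\Omega|_T,\qquad |v|_T^2=\sum_{k\in\mathbb Z}\frac{k^2\|v[k]\|^2}{T+|k|^{2s}}. \tag{2.4}$$
We begin with a statistician who knows $\Omega$. Let $\widetilde\Pi$ be (2.3) with $u$ in place of $\widehat u$ and with cutoff $\lfloor T^{1/(2s)}\rfloor$.

**Theorem 2.1.** *Let Assumptions 1 and 2 hold.*

1. *$\widetilde\Pi-\Pi=O_P(\rho_T(\Omega))$.*
2. *Let the $\epsilon_t$ be i.i.d. $N(0,I_d)$. There is $c>0$ such that, for all large $T$ and every $\Omega\in\mathcal O_T$,*
$$\inf_{\check\Pi}\sup_{A\in\mathcal A}\Pr\{|\check\Pi-\Pi|\ge c\rho_T(\Omega)\}\ge1/4,$$
*where $\check\Pi$ ranges over all estimators, including those that use $\Omega$.*

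The main result compares feasible estimators with this benchmark. Define
$$\lambda_T=\begin{cases}1,& s\ge3/2,\\ T^{(3-2s)/(4s+6)},&1<s<3/2.\end{cases}$$

**Theorem 2.2.** *Let Assumptions 1 and 2 hold.*

1. *Both $\widehat\Pi-\Pi$ and $\widehat\Lambda-\Lambda$ are $O_P(\lambda_T\rho_T(\Omega))$, and $\widehat\Delta-\Delta=O_P(T^{-1/2})$.*
2. *Let the $\epsilon_t$ be i.i.d. $N(0,I_d)$. There is $c>0$ such that, for all large $T$,*
$$\inf_{\check\Pi}\sup_{A\in\mathcal A,\ \Omega\in\mathcal O_T}\Pr\{|\check\Pi-\Pi|\ge c\lambda_T\rho_T(\Omega)\}\ge1/4,$$
*where $\check\Pi$ ranges over all functions of the data.*

For $s\ge3/2$, knowing all $T$ covariance matrices therefore improves the minimax error by at most a constant factor, whatever those matrices are. This holds although they cannot be estimated consistently, and the tuning of $\widehat\Pi$ does not depend on their regularity. For $s<3/2$, the proof of part 2 uses only uniformly Lipschitz volatilities. On such a class the minimax error is $T^{-1/2}$ when $\Omega$ is known and $T^{-2s/(2s+3)}$ when it is not.

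## 3 Inference on the Policy Contribution

The rate of $\widehat\Pi$ depends on the unknown $\Omega$, so an interval has to estimate it. Let $\widehat\rho=|\widehat u|_T$, and let $\widehat\sigma$ be the plug-in standard error in (A.2). With $q_{1-\alpha/2}$ the standard normal quantile and $B>0$, define
$$\mathrm{CI}=\widehat\Pi\pm\big(q_{1-\alpha/2}\,\widehat\sigma+9B\,\widehat\rho\big).$$
The second term covers the truncation bias, which is controlled by
$$\beta_K^2=\sum_{|k|>K}|k|^{2s}\|g[k]\|^2 .$$

**Theorem 3.1.** *Let Assumptions 1 and 2 hold with $s>3/2$, and let $0<\alpha<1/2$.*

1. *$\widehat\rho/\rho_T(\Omega)\to_P1$, and $\mathrm{CI}$ has length $O_P(\rho_T(\Omega))$.*
2. *$\liminf_T\Pr(\Pi\in\mathrm{CI})\ge1-\alpha$, uniformly over $\Omega\in\mathcal O_T$ and over $A\in\mathcal A$ with $\beta_K\le B$.*
3. *Let the $\epsilon_t$ be i.i.d. $N(0,I_d)$. There is $c>0$ with the following property for all large $T$ and every $\Omega\in\mathcal O_T$. Any interval with coverage at least $1-\alpha$ on $\mathcal A$ at this $\Omega$ has, under some constant coefficient path, length at least $c\rho_T(\Omega)$ with probability at least $c$.*

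By Lemma B.2, a single $B$ works on all of $\mathcal A$. For a fixed coefficient path $\beta_K\to0$, so every $B>0$ gives asymptotic coverage uniformly over volatility sequences.

With smooth volatility we obtain a conventional limit theorem.

**Corollary 3.1.** *Let Assumptions 1 and 2 hold with $s>3/2$, a fixed path $A$, i.i.d. $\epsilon_t$, and $\omega_t=\omega_*(\tau_t)$ for a fixed continuously differentiable $\omega_*$. Put $\Omega_*=\omega_*\omega_*^\top$. Then $\sqrt T(\widehat\Pi-\Pi)\to_DN(0,\sigma^2)$ and $T\widehat\sigma^2\to_P\sigma^2$, where*
$$\sigma^2=\int_0^1\Big[\mathrm{tr}\{F^\top\Omega_*F\,\Gamma^{-1}\}+w^2\,\mathrm{Var}(\epsilon_1^\top\omega_*^\top G'\omega_*\epsilon_1)\Big]d\tau .$$
*Here $\Gamma(\tau)$ is the covariance matrix of $X_t$ in the VAR frozen at $\tau$. The matrix $F(\tau)$ is the gradient of $\mathrm{tr}\{\mathcal G(\cdot)(w\Omega_*)'(\tau)\}$ with respect to $[A_1,\dots,A_p]$ at $A(\tau)$.*

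## 4 Examples

### 4.1 The Order of Events

Take an AR(1) whose coefficient falls from $0.95$ to $0.5$ and whose innovation variance falls from $4$ to $1$, both between the two periods. Then $G$ falls from $10.26$ to $1.33$, and $\Delta=-39.69$. If the coefficient moves first, $\Pi=-35.69$, which is 90% of the change. If the variance moves first, $\Pi=-8.92$, which is 22%. The two histories have the same VARs in both periods, so only the path between them determines the answer.

### 4.2 Three Kinds of Volatility

**Proposition 4.1.** *Let $\Omega\in\mathcal O_T$.*

1. *If $T\sum_t\|\Omega_{t+1}-\Omega_t\|^2\le M$, then $\rho_T(\Omega)\asymp T^{-1/2}$.*
2. *If $\sum_t\|\Omega_{t+1}-\Omega_t\|\le M$, then $\rho_T(\Omega)=O(T^{-1/2+1/(4s)})$. This order is exact if the only change is a break of fixed size at $\lfloor T\tau^*\rfloor$, where $w(\tau^*)>0$.*
3. *Always $\rho_T(\Omega)=O(T^{-1/2+1/(2s)})$, and some sequence attains this order.*

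For $s=2$ the three rates are $T^{-1/2}$, $T^{-3/8}$ and $T^{-1/4}$, and the estimator with $K=\lfloor T^{1/4}\rfloor$ attains all of them. One variance break thus rules out a uniformly $\sqrt T$-consistent decomposition, even if its date and size are known. The total change $\Delta$ remains estimable at rate $\sqrt T$.

## 5 Conclusions and Discussion

Under Assumptions 1 and 2, the accuracy with which a change in variance can be split into luck and policy is governed by the explicit functional (2.4) of the volatility path. Coefficient smoothness of order $3/2$ suffices to reach this accuracy without knowing the path, and in the Gaussian model nothing less suffices.

The results are sharp in order but not in their constants, and the estimator takes $s$ as given. We have not examined finite-sample performance. Adaptation to $s$, and volatilities that respond to past shocks, are natural extensions.

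## Appendix A

### A.1 Notations and Mathematical Symbols

Write $n=T/N$ and $\rho_T=\rho_T(\Omega)$. For large $T$,
$$n^{-1}=o(T^{-1/2}),\qquad K\le N,\qquad K^3/T\le\lambda_T^2\le T^{1/5}.$$
Let $P_m$ be the projection on frequencies $|k|\le m$, and let $Dv=(P_Kv)'$. The operator $D$ is antisymmetric, and $\widehat\Pi=\langle D\widehat g,\widehat u\rangle$. Matrices are identified with their vectorizations where convenient.

Let $S_b=n^{-1}\sum_{t\in\mathcal T_b}z_t^*z_t^{*\top}$ and $\bar S_b=ES_b$. For $t\in\mathcal T_b$, let $\widetilde z_t$ be $\bar S_b^{-1}z_t^*$ with its two intercept entries deleted. Let $\dot{\mathcal G}(A)[\cdot]$ be the derivative of $\mathcal G$, which involves only the slopes. Let $\Xi(\tau)$ be the bounded linear map
$$[E_0,E_1]\mapsto\chi(\tau)\,\dot{\mathcal G}(A(\tau))[E_0+\ell(\tau)E_1].$$
Define $y_t=(y_{1t}^\top,y_{2t}^\top)^\top$ by $y_{1t}=\mathrm{vec}(\eta_t\widetilde z_t^\top)$ and $y_{2t}=\mathrm{vec}(\eta_t\eta_t^\top-\Omega_t)$. By Lemma B.1 this is an m.d.s. bounded in $L^4$. Put
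$$\xi(\tau)=\Xi(\tau)\frac1n\sum_{t\in\mathcal T_b}y_{1t}\ \text{ on }I_b,\qquad \zeta(\tau)=w(\tau)y_{2t}\ \text{ on }\mathcal J_t .$$
Then $\langle D\xi,u\rangle+\langle Dg,\zeta\rangle=\sum_t\psi_t$, where for $t\in\mathcal T_b$
$$\psi_t=h_t^\top y_t,\qquad h_t=\begin{pmatrix}-n^{-1}\int_{I_b}\Xi^\top Du\\ \int_{\mathcal J_t}w\,Dg\end{pmatrix}. \tag{A.1}$$
Let $\bar\Omega_b$ and $\widehat\Omega_b$ be the block averages of $\Omega_t$ and $\widehat\eta_t\widehat\eta_t^\top$. Obtain $\widehat h_t,\widehat y_t$ by replacing $A,g,u,\eta_t,\bar S_b,\Omega_t$ with $\widehat A,\widehat g,\widehat u,\widehat\eta_t,S_b,\widehat\Omega_b$, and set
$$\widehat\sigma^2=\sum_{t=1}^T(\widehat h_t^\top\widehat y_t)^2. \tag{A.2}$$
We often use the following consequence of the Burkholder and Minkowski inequalities. For an m.d.s. $Y_t$ and $q\ge2$,
$$\Big\|\sum_tY_t\Big\|_{L^q}^2\le M_q\sum_t\|Y_t\|_{L^q}^2. \tag{A.3}$$

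### A.2 Proofs of the Main Results

**Proof of Proposition 2.1.** Let $\Psi_{j,t}=J\Phi(\tau_t)\cdots\Phi(\tau_{t-j+1})J^\top$. Then
$$\mathrm{Var}(e^\top x_t)=\sum_{j\ge0}\mathrm{tr}(\Psi_{j,t}^\top ee^\top\Psi_{j,t}\Omega_{t-j}).$$
Telescoping and Lemma B.1 give $\|\Psi_{j,t}-\Psi_j(\tau_{t-j})\|\le Mj\varrho^j\int_{\tau_{t-j}}^{\tau_t}\|A'\|$. The average of this integral over $t$ is $O(j/T)$. Moving the argument of $f_1-f_0$ from $\tau_t$ to $\tau_{t-j}$ and re-indexing costs $O(j\varrho^j/T)$ in the $j$th term. Summing over $j$, the left side of the proposition equals
$$\frac1T\sum_t(f_1-f_0)(\tau_t)\,\mathrm{tr}\{G(\tau_t)\Omega_t\}+O(T^{-1}).$$
This is $\Delta+O(T^{-1})$, because $(f_1-f_0)G$ has bounded variation. ∎

**Proof of Theorem 2.1.** (1) In this part let $K=\lfloor T^{1/(2s)}\rfloor$. With $r_1$ as in Lemma B.3,
$$\widetilde\Pi-\Pi=\langle Dg-g',u\rangle-\langle\xi,Du\rangle-\langle r_1,Du\rangle .$$
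By Lemmas B.2–B.4, the three terms are $O(\rho_T)$, $O_P(\rho_T)$ and $O_P(n^{-1}\sqrt T\rho_T)$.

(2) Take $A^{(j)},E^{(j)},W_j$ from Lemma B.5. The $W_j$ form a basis, so for some $j$ the scalar function $v=\mathrm{tr}(W_ju)$ satisfies $|v|_T\ge c\rho_T$. Define a real function $\phi$ by
$$\phi[k]=\frac{-ik\,v[k]}{|v|_T\,(T+|k|^{2s})}.$$
Then $\sum_k(T+|k|^{2s})|\phi[k]|^2=1$ and $\int\phi'v=2\pi|v|_T$. In particular $\|\phi\|_2\le T^{-1/2}$ and $\|\phi\|_{H^s}\le M$. Since $s>1$, we also have $\|\phi'\|_2\to0$ and hence $\sup|\phi|\to0$.

Compare the constant path $A^{(j)}$ with $A^{(j)}+\varepsilon\chi\phi E^{(j)}$. Both belong to $\mathcal A$ for a small fixed $\varepsilon$ and large $T$. The first has $\Pi=0$. The second has
$$\Pi=2\pi\varepsilon|v|_T+O(\|\phi\|_2\|\phi'\|_2)\ge c\varepsilon\rho_T,$$
because the remainder is $o(T^{-1/2})$ and $\rho_T\ge cT^{-1/2}$.

The initial observations have the same law under both paths. The Kullback–Leibler divergence is therefore at most
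$$M\varepsilon^2\sum_t\phi(\tau_t)^2\le M\varepsilon^2\big(T\|\phi\|_2^2+2\|\phi\|_2\|\phi'\|_2\big)\le M\varepsilon^2.$$
By Pinsker's inequality the total variation distance is at most $M\varepsilon\le1/2$. The two error probabilities of any test between the paths then sum to at least $1/2$. Apply this to the test that picks the value of $\Pi$ nearer to $\check\Pi$. ∎

**Proof of Theorem 2.2.** (1) Lemma B.3 gives
$$\widehat\Pi-\Pi=\langle Dg-g',u\rangle+\sum_t\psi_t+\langle D\xi,\zeta\rangle-\langle r_1,D\widehat u\rangle+\langle D(g+\xi),P_Nr_2\rangle. \tag{A.4}$$
The first term is $O(\lambda_T\rho_T)$ by Lemma B.2. By Lemmas B.2 and B.4, the second is $O_P(\rho_T)$ and the third is $O_P(K^{3/2}/T)+o_P(T^{-1/2})$. Lemmas B.3 and B.4 also give
$$\|D(\widehat g-g)\|_2+\|D(\widehat u-u)\|_2=O_P\big((K^3/T)^{1/2}+K/n\big). \tag{A.5}$$
Hence the last two terms of (A.4) are $O_P\{n^{-1}(\sqrt T\rho_T+\lambda_T)\}=o_P(\lambda_T\rho_T)$. As $K^{3/2}/T\le\lambda_TT^{-1/2}\le M\lambda_T\rho_T$, the claim for $\widehat\Pi$ follows.

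With $u^\circ=(f_1-f_0)\Omega$,
$$\begin{aligned}\widehat\Delta-\Delta={}&\langle P_Ng-g,u^\circ\rangle+\langle\widehat g-g,P_Nu^\circ\rangle+\langle P_Ng,\widehat u^\circ-u^\circ\rangle\\&+\langle P_N(\widehat g-g),P_N(\widehat u^\circ-u^\circ)\rangle .\end{aligned}$$
By the same lemmas these terms are $O(N^{-s})$, $O_P(T^{-1/2})$, $O_P(T^{-1/2})$ and $O_P(N/T)$. This proves the claims for $\widehat\Delta$ and $\widehat\Lambda$.

(2) For $s\ge3/2$ this follows from Theorem 2.1. Let $1<s<3/2$, so that
$$T\asymp K^{s+3/2},\qquad K^{-s}\asymp\lambda_TT^{-1/2}.$$

*Step 1: two families of models.* Use the bins $(j/K,(j+1)/K]$ that lie between the two periods, where $w=1$. Their number is of order $K$. Fix a nonzero $\varphi\in C_c^\infty(0,1)$. For signs $\theta_j=\pm1$, put $\phi_\theta(\tau)=\sum_j\theta_j\varphi(K\tau-j)$ and
$$\Omega_t^\theta=\frac{c_1+c_2}2I_d+K^{-2}\phi_\theta'(\tau_t)W_1,\qquad A^\theta=A^{(1)}+\varepsilon K^{-s}\phi_\theta E^{(1)} .$$
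Interpolation between $H^1$ and $H^2$ gives $\|\phi_\theta\|_{H^s}\le MK^s$. So $A^\theta\in\mathcal A$ for small $\varepsilon$ and large $T$. The sequences $\Omega^\theta$ lie in $\mathcal O_T$ and are uniformly Lipschitz in $\tau_t$. Proposition 4.1 gives $\rho_T(\Omega^\theta)\le MT^{-1/2}$.

Under $(A^{(1)},\Omega^\theta)$ we have $\Pi=0$. Under $(A^\theta,\Omega^\theta)$ the constant part of $\Omega^\theta$ contributes nothing, since $G$ returns to its initial value at the end of each bin. Therefore
$$\Pi=\varepsilon K^{-s}\big\{\|W_1\|^2K^{-2}\|\phi_\theta'\|_2^2+o(1)\big\}\ge c\varepsilon K^{-s}\ge c\varepsilon\lambda_T\rho_T(\Omega^\theta).$$
Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the data in the two families, averaged over independent uniform signs. It suffices to show that their total variation distance is at most $1/2$.

*Step 2: the likelihood ratio.* Let $p_{ij}^\pm$ be the conditional density of the observations in bin $j$ given the past, in family $i$ with $\theta_j=\pm1$. It involves no other sign. Hence $d\mathbb P_1/d\mathbb P_0=\prod_j(1+Y_j)$, where
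$$1+Y_j=\sum_\pm\frac{1\pm m_j}2R_j^\pm,\qquad R_j^\pm=\frac{p_{1j}^\pm}{p_{0j}^\pm},\qquad m_j=\tanh\Big(\frac12\log\frac{p_{0j}^+}{p_{0j}^-}\Big).$$
Each $1+Y_j$ is a ratio of conditional densities, so $Y_j$ is an m.d.s. under $\mathbb P_0$. Set
$$\nu_1^2=\varepsilon^2TK^{-1-2s}\asymp\varepsilon^2K^{1/2-s},\qquad \nu_2^2=TK^{-3}\asymp K^{s-3/2}.$$
Both tend to zero. For $t$ in bin $j$, write $\mu_t=\varepsilon K^{-s}\varphi(K\tau_t-j)E^{(1)}z_{t-1}$ and $\eta_t=x_t-A^{(1)}z_{t-1}$. Let $\Omega_t^\pm$ be the two possible covariance matrices. Then
$$\log R_j^\pm=\pm U_j^\pm-\frac12\sum_t\mu_t^\top(\Omega_t^\pm)^{-1}\mu_t,\qquad U_j^\pm=\sum_t\mu_t^\top(\Omega_t^\pm)^{-1}\eta_t .$$

We bound moments under $\mathbb P_0$, conditionally on $\theta$. By (A.3),
$$\|U_j^\pm\|_{L^4}\le M\nu_1,\qquad \|U_j^+-U_j^-\|_{L^2}\le M\nu_1/K\le M\nu_1\nu_2.$$
The second term of $\log R_j^\pm$ has $L^2$ norm $O(\nu_1^2)$. The variable $\log(p_{0j}^+/p_{0j}^-)$ is a sum of $O(T/K)$ independent terms, each with mean $O(K^{-2})$ and $L^4$ norm $O(K^{-1})$. Thus $\|m_j\|_{L^4}\le M\nu_2$.

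Finally, $Z=\log R_j^\pm$ is a polynomial of degree two in Gaussian variables. Hypercontractivity gives $\|Z\|_{L^q}\le(q-1)\|Z\|_{L^2}$ for $q\ge2$ (Janson, 1997, Theorem 5.10). Therefore
$$\|e^Z-1-Z\|_{L^2}\le\sum_{k\ge2}\frac{(Mk\nu_1)^k}{k!}\le M\nu_1^2 .$$
Up to a term of $L^2$ norm $O(\nu_1^2)$, we conclude that
$$Y_j=\tfrac12(U_j^+-U_j^-)+\tfrac12m_j(U_j^++U_j^-).$$
Since $s>1$, it follows that $\sum_jE_0Y_j^2\le MK(\nu_1^2\nu_2^2+\nu_1^4)\le M\varepsilon^2$.

*Step 3: conclusion.* With $\mathbb P_0$-probability at least $1-M\varepsilon$, we have $|\sum_jY_j|\le\sqrt\varepsilon$ and $\sum_jY_j^2\le\varepsilon$. On this event $\prod_j(1+Y_j)\ge\exp(-\sqrt\varepsilon-\varepsilon)$, provided $\varepsilon\le1/4$. The total variation distance $E_0(1-d\mathbb P_1/d\mathbb P_0)_+$ is thus at most $M\sqrt\varepsilon$, which is below $1/2$ for small $\varepsilon$. ∎

**Proof of Theorem 3.1.** Now $\lambda_T=1$ and $K^3/T\to0$. From (A.4) and Lemma B.2,
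$$\Big|\widehat\Pi-\Pi-\sum_t\psi_t\Big|\le2\sqrt2\,\pi\beta_K\rho_T+o_P(\rho_T). \tag{A.6}$$

*Step 1: the estimator $\widehat\rho$.* We have $|\widehat\rho-\rho_T|\le|\zeta|_T+|r_2|_T$. By Lemmas B.3 and B.4 and $s>3/2$,
$$E|\zeta|_T^2\le\frac MT\sum_k\frac{k^2}{T+|k|^{2s}}\le\frac{MK^3}{T^2},$$
$$|r_2|_T^2\le\|P_Nr_2\|_2^2+N^{2-2s}\|r_2\|_2^2=O_P\big(n^{-2}+N^{3-2s}/T\big).$$
Both bounds are of smaller order than $1/T$. Hence $\widehat\rho/\rho_T\to_P1$.

*Step 2: the martingale.* By Lemma B.2, and since $\sup\|Dv\|\le(2K+1)^{1/2}\|Dv\|_2$,
$$n\sum_b\max_{t\in\mathcal T_b}\|h_t\|^2\le M\rho_T^2,\qquad \max_t\|h_t\|^2\le M\rho_T^2K/T. \tag{A.7}$$
Thus $\sum_t\|h_t\|^4$ and $\sum_tE\psi_t^4$ are $o(\rho_T^4)$. Let $\sigma_T^2=\sum_tE\psi_t^2$, which is at most $M\rho_T^2$.

By Assumption 2, $E[\psi_t^2|\mathcal F_{t-1}]$ is a quadratic form in $z_{t-1}$ with nonrandom coefficients of size $O(\|h_t\|^2)$. Lemma B.1 shows that its sum over $t$ is $\sigma_T^2+o_P(\rho_T^2)$. The fourth moment bound gives the same for $\sum_t\psi_t^2$. Along any subsequence with $\sigma_T/\rho_T\to\varsigma\ge0$, the martingale central limit theorem yields $\sum_t\psi_t/\rho_T\to_DN(0,\varsigma^2)$.

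*Step 3: the estimator $\widehat\sigma$.* Let $\bar y_t$ be $y_t$ with $\bar\Omega_b$ in place of $\Omega_t$. Then $h_t^\top\bar y_t=\psi_t+\kappa_t$, where $\kappa_t$ is nonrandom and $|\kappa_t|\le\|h_t\|\,\|\Omega_t-\bar\Omega_b\|$. Lemma B.3 gives
$$\max_b\frac1n\sum_{t\in\mathcal T_b}\|\widehat y_t\|^2=O_P(1),\qquad \max_b\frac1n\sum_{t\in\mathcal T_b}\|\widehat y_t-\bar y_t\|^2=o_P(1).$$
By (A.5), Lemma B.2 and the uniform consistency of $\widehat A$,
$$n\sum_b\max_{t\in\mathcal T_b}\|\widehat h_t-h_t\|^2=o_P(\rho_T^2).$$
With (A.7), these bounds show that $\sum_t(\widehat h_t^\top\widehat y_t-h_t^\top\bar y_t)^2=o_P(\rho_T^2)$. The martingale $\sum_t\kappa_t\psi_t$ has variance $o(\rho_T^4)$. Therefore
$$\widehat\sigma^2=\sigma_T^2+\sum_t\kappa_t^2+o_P(\rho_T^2). \tag{A.8}$$
In particular $\widehat\sigma=O_P(\rho_T)$, which completes part 1.

*Step 4: parts 2 and 3.* The half-length of $\mathrm{CI}$ is at least $q_{1-\alpha/2}\sigma_T+9B\rho_T-o_P(\rho_T)$. Since $9>2\sqrt2\pi$, part 2 follows from (A.6) and Step 2, including when $\varsigma=0$.

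For part 3, use the two paths in the proof of Theorem 2.1. Choose $\varepsilon$ so that their laws are within $(1-2\alpha)/2$ in total variation. Under the constant path, the interval then contains both values of $\Pi$ with probability at least $(1-2\alpha)/2$. ∎

**Proof of Corollary 3.1.** Here $\rho_T\asymp T^{-1/2}$, $\beta_K\to0$ and $\sum_t\kappa_t^2=o(T^{-1})$. By the preceding proof it remains to show that $T\sigma_T^2\to\sigma^2$.

Since $\|u-w\Omega_*\|_2=O(T^{-1})$, we have $Du\to(w\Omega_*)'$ in $L^2$. Likewise $Dg\to g'$. By Lemma B.4 we may use these continuous limits in (A.1).

Uniformly in $t$, the moving average representation shows that the first two moments of $z_{t-1}$ approach those of the VAR frozen at $\tau_t$. Also $\int_{I_b}\ell=0$. Up to a term that is uniformly $o(1)$ in $L^2$, $T\psi_t$ then becomes
$$w\,\mathrm{tr}\{G'(\eta_t\eta_t^\top-\Omega_t)\}-\eta_t^\top F\,\Gamma^{-1}(X_{t-1}-EX_{t-1}),$$
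with all functions evaluated at $\tau_t$. The two terms are uncorrelated, because $X_{t-1}-EX_{t-1}$ is centred and independent of $\eta_t$. Their variances form a Riemann sum for $\sigma^2$. ∎

**Proof of Proposition 4.1.** From (2.4), $|v|_T\le T^{-1/2+1/(2s)}\|v\|_2$ for every $v$. For periodic $v\in H^1$ we also have $|v|_T\le T^{-1/2}\|v'\|_2$.

(1) The piecewise linear interpolant $\Omega^\circ$ of the sequence satisfies $\|(w\Omega^\circ)'\|_2\le M$ and $\|\Omega-\Omega^\circ\|_2\le M/T$. This gives the upper bound, and Lemma B.2 gives the lower one.

(2) Bounded variation gives $\|u[k]\|\le M/|k|$, and $\sum_k(T+|k|^{2s})^{-1}\asymp T^{-1+1/(2s)}$. For a single break, two integrations by parts give $\|u[k]\|\ge c/|k|$ for all $|k|$ above a fixed number.

(3) The upper bound follows from $\|u\|_2\le M$. For the converse, let $k_0=\lfloor T^{1/(2s)}\rfloor$ and $\Omega_t=\frac12\{c_1+c_2+(c_2-c_1)\cos(2\pi k_0\tau_t)\}I_d$. Then $\|u[k_0]\|\ge c$ for large $T$. ∎

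## Appendix B

### B.1 Preliminary Lemmas

Throughout, Assumptions 1 and 2 hold and $T$ is large.

**Lemma B.1.**

1. *For some $\varrho<1$, $\|\Phi(\tau_t)\cdots\Phi(\tau_{t-j+1})\|\le M\varrho^j$.*
2. *$\|z_t\|_{L^8}\le M$, $Ez_tz_t^\top\succeq cI$, $\bar S_b\succeq cI$, and $\|Ex_t-Ex_{t'}\|\le M|\tau_t-\tau_{t'}|^{1/2}$.*
3. *For nonrandom scalars $\gamma_t$, $\|\sum_t\gamma_t(z_tz_t^\top-Ez_tz_t^\top)\|_{L^4}^2\le M\sum_t\gamma_t^2$.*
4. *$\|E\widetilde z_t\|\le MN^{-1/2}$.*

**Lemma B.2.**

1. *If $\phi$ is a trigonometric polynomial of degree at most $N$, then*
$$\sum_b\Big(\sup_{I_b}\|\phi\|+\int_{I_b}\|\phi'\|\Big)^2\le MN\|\phi\|_2^2.$$
2. *$\rho_T\ge cT^{-1/2}$ and $\sum_k|k|^{2s}\|g[k]\|^2\le M$.*
3. *$\|Du\|_2+\|Dg\|_2\le M\sqrt T\rho_T$ and $|\langle Dg-g',u\rangle|\le2\pi\beta_K(1+\lambda_T^2)^{1/2}\rho_T$. For the cutoff $\lfloor T^{1/(2s)}\rfloor$ the same holds with $1$ in place of $\lambda_T$.*

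**Lemma B.3.**

1. *With probability tending to one, $\max_bn^{-1}\sum_{t\in\mathcal T_b}(\|z_{t-1}\|^4+\|\eta_t\|^4)\le M$. Moreover $\sup_\tau\|\widehat A-A\|$, $\max_b\|S_b-\bar S_b\|$ and $\max_b\|\widehat\Omega_b-\bar\Omega_b\|$ are $o_P(1)$.*
2. *$\widehat g=g+\xi+r_1$ and $\widehat u=u+\zeta+r_2$, where*
$$\|r_1\|_2+\|P_Nr_2\|_2=O_P(n^{-1}),\qquad \|r_2\|_2^2=O_P(n^{-1}).$$

**Lemma B.4.**

1. *For nonrandom $\phi$, $E\langle\phi,\xi\rangle^2+E\langle\phi,\zeta\rangle^2\le M\|\phi\|_2^2/T$. In particular $E\|D\xi\|_2^2+E\|D\zeta\|_2^2\le MK^3/T$.*
2. *$\langle D\xi,\zeta\rangle=O_P(K^{3/2}/T)+o_P(T^{-1/2})$.*

Lemmas B.3 and B.4 also hold with $f_1-f_0$ in place of $w$, since their proofs use only its smoothness.

**Lemma B.5.** *There are interior points $A^{(j)}$ of $\Theta$ and directions $E^{(j)}$, $j\le d(d+1)/2$, such that the matrices $W_j=\dot{\mathcal G}(A^{(j)})[E^{(j)}]$ form a basis of the symmetric $d\times d$ matrices.*

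### B.2 Proofs of the Preliminary Lemmas

**Proof of Lemma B.1.** (1) By compactness, some power $\Phi^{j_0}$ has norm at most $1/4$ throughout $\Theta$. The paths in $\mathcal A$ are uniformly Hölder of order $1/2$. So every product of $j_0$ consecutive companion matrices has norm at most $1/2$ for large $T$.

(2) We have $x_t=\sum_j\Psi_{j,t}\{a(\tau_{t-j})+\eta_{t-j}\}$. This gives the moment bound and, by telescoping, the bound on the means. The part of $X_t$ due to $\eta_t,\dots,\eta_{t-p+1}$ is a bounded, unit block triangular transform of these innovations. It is uncorrelated with the rest of $X_t$, so $\mathrm{Var}(X_t)\succeq cI$. As $EX_t$ is bounded, $Ez_tz_t^\top\succeq cI$. The bound on $\bar S_b$ follows because the block Gram matrix of $(1,\ell)$ tends to $\mathrm{diag}(1,1/12)$.

(3) Insert the moving average representation. For fixed lags $i,j$, both $\epsilon_{t-i}$ and $\epsilon_{t-i}\epsilon_{t-j}^\top-E\epsilon_{t-i}\epsilon_{t-j}^\top$ are martingale differences in $t$, bounded in $L^4$. Apply (A.3) and sum the geometric bounds over the lags.

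(4) Subtracting a constant vector from $X_{t-1}$ throughout a block changes only the intercept entries of $\bar S_b^{-1}z_t^*$. Subtract the mean of $X$ at the start of the block. By part 2, the slope entries of $Ez_t^*$ are then $O(N^{-1/2})$. So are the entries of $\bar S_b$ linking intercepts and slopes, and hence those of $\bar S_b^{-1}$. The claim follows. ∎

**Proof of Lemma B.2.** (1) Combine $\sup_{I_b}\|\phi\|\le|I_b|^{-1}\int_{I_b}\|\phi\|+\int_{I_b}\|\phi'\|$ with the Cauchy–Schwarz inequality and $\|\phi'\|_2\le2\pi N\|\phi\|_2$.

(2) Fix a smooth periodic $\phi$ with $\int\phi=0$ and $\phi=1$ on the support of $w$. Then
$$dc_1\int w\le\int\phi\,\mathrm{tr}\,u\le\sqrt d\,\rho_T\Big(\sum_{k\ne0}\frac{T+|k|^{2s}}{k^2}|\phi[k]|^2\Big)^{1/2}\le M\sqrt T\rho_T .$$
For $s>1/2$, composition with a smooth function maps bounded subsets of $H^s$ to bounded subsets (Runst and Sickel, 1996, Chapter 5). The map $\mathcal G$ is smooth near $\Theta$, and multiplication by $\chi$ maps $H^s$ boundedly into its periodic version. This gives the bound on $g$.

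(3) For $|k|\le K$ we have $T+|k|^{2s}\le2T$, so $\|Du\|_2^2\le8\pi^2T\rho_T^2$. Part 2 bounds $\|Dg\|_2$. By the Cauchy–Schwarz inequality,
$$|\langle Dg-g',u\rangle|\le2\pi\beta_K\Big(\sum_{|k|>K}|k|^{2-2s}\|u[k]\|^2\Big)^{1/2}.$$
For $|k|>K$ we have $T|k|^{-2s}\le\lambda_T^2$. Beyond the cutoff $\lfloor T^{1/(2s)}\rfloor$ we have $T|k|^{-2s}\le1$. ∎

**Proof of Lemma B.3.** (1) We have
$$\|z_{t-1}\|^4+\|\eta_t\|^4\le M\Big(1+\sum_{j\ge0}\varrho^j\|\epsilon_{t-j}\|^4\Big).$$
By Assumption 2, $\|\epsilon_t\|^4-E\|\epsilon_t\|^4$ is an m.d.s. bounded in $L^2$. The block averages of the right side therefore have bounded mean and variance $O(n^{-1})$. Chebyshev's inequality and $N/n\to0$ give the first claim.

Let $A_b^\circ=A_{b,0}+\ell A_{b,1}$ interpolate $A$ at the ends of $I_b$. Put $\delta_b=\sup_{I_b}\|A-A_b^\circ\|$ and $\gamma=\min(s-1,1/2)$. Then
$$\delta_b^2\le\iint_{I_b^2}\|A'(x)-A'(y)\|^2\,dx\,dy\le|I_b|^{1+2\gamma}\iint_{I_b^2}\frac{\|A'(x)-A'(y)\|^2}{|x-y|^{1+2\gamma}}\,dx\,dy .$$
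The last integrals sum to at most the squared $H^\gamma$ seminorm of $A'$. Hence $\sum_b\delta_b^2\le MN^{-1-2\gamma}$, and so $N^{-1}\sum_b\delta_b^2=O(n^{-2})$. Put
$$Q_b=\|S_b-\bar S_b\|+\max_{t'\in\mathcal T_b}\Big\|\frac1n\sum_{t\in\mathcal T_b,\,t\le t'}\eta_tz_t^{*\top}\Big\|+\Big\|\frac1n\sum_{t\in\mathcal T_b}y_{2t}\Big\| .$$
Lemma B.1, (A.3) and Doob's inequality give $EQ_b^4\le Mn^{-2}$. Thus $\max_bQ_b=o_P(1)$ and
$$\frac1N\sum_b(Q_b^2+\delta_b)^2=O_P(n^{-2}). \tag{B.1}$$
With probability tending to one, the normal equations give, for all $b$,
$$[\widehat A_{b,0}-A_{b,0},\ \widehat A_{b,1}-A_{b,1}]=\Big(\frac1n\sum_{t\in\mathcal T_b}\eta_tz_t^{*\top}\Big)\bar S_b^{-1}+O(Q_b^2+\delta_b). \tag{B.2}$$
So $\sup_{I_b}\|\widehat A-A\|\le M(Q_b+\delta_b)$, and the rest of part 1 follows.

(2) A Taylor expansion of $\mathcal G$ and (B.2) give $\sup_{I_b}\|r_1\|\le M(Q_b^2+\delta_b)$. Now apply (B.1).

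On $\mathcal J_t$ we have $r_2=w(\widehat\eta_t\widehat\eta_t^\top-\eta_t\eta_t^\top)$, where
$$\widehat\eta_t-\eta_t=-[\widehat A_{b,0}-A_{b,0},\ \widehat A_{b,1}-A_{b,1}]z_t^*+(A-A_b^\circ)(\tau_t)z_{t-1}.$$
By part 1, $\|r_2\|_2^2\le MN^{-1}\sum_b(Q_b+\delta_b)^2=O_P(n^{-1})$. The same identity and the definition of $Q_b$ give
$$\max_{t'\in\mathcal T_b}\Big\|\frac1n\sum_{t\in\mathcal T_b,\,t\le t'}(\widehat\eta_t\widehat\eta_t^\top-\eta_t\eta_t^\top)\Big\|\le M(Q_b^2+\delta_b).$$
For any trigonometric polynomial $\phi$ of degree at most $N$, summation by parts in each block yields
$$|\langle\phi,r_2\rangle|\le\frac MN\sum_b(Q_b^2+\delta_b)\Big(\sup_{I_b}\|\phi\|+\int_{I_b}\|\phi'\|\Big).$$
Take $\phi=P_Nr_2$ and use Lemma B.2 and (B.1). ∎

**Proof of Lemma B.4.** (1) Both inner products are linear combinations of the m.d.s. $y_t$. By the Cauchy–Schwarz inequality, their squared coefficients sum to at most $M\|\phi\|_2^2/T$.

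(2) The operator $D$ is convolution with $\mathcal D(x)=-4\pi\sum_{k=1}^Kk\sin(2\pi kx)$. This kernel satisfies $\int_0^1\mathcal D^2\le MK^3$ and $|\mathcal D(x)|\le MK^3|x|$. We have $\langle D\xi,\zeta\rangle=\sum_{t,t'}y_{1t}^\top C_{tt'}y_{2t'}$, where for $t\in\mathcal T_b$
$$C_{tt'}=\frac1n\int_{I_b}\int_{\mathcal J_{t'}}\Xi(x)^\top\mathcal D(y-x)w(y)\,dy\,dx .$$
The two kernel bounds give
$$\sum_{t,t'}\|C_{tt'}\|^2\le\frac{MK^3}{T^2},\qquad \max_t\|C_{tt}\|\le\frac{MK^3}{NT^2}.$$
The terms with $t\ne t'$ form a martingale in the later index. Applying (A.3) in $L^2$ to the outer sum and in $L^4$ to the inner sum bounds its second moment by $MK^3/T^2$.

For $t=t'$, Assumption 2 gives $E[y_{1t}^\top C_{tt}y_{2t}|\mathcal F_{t-1}]=\gamma_t^\top\widetilde z_t$ with nonrandom $\gamma_t$ and $\|\gamma_t\|\le M\|C_{tt}\|$. The deviations from these conditional means sum to $O_P(\sqrt T\max_t\|C_{tt}\|)$. By Lemma B.1, so do the terms $\gamma_t^\top(\widetilde z_t-E\widetilde z_t)$, while $\|E\widetilde z_t\|\le MN^{-1/2}$. The diagonal sum is therefore
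$$O_P\big(K^3T^{-1}N^{-3/2}\big)=O_P\big(T^{1/5}N^{-3/2}\big)=o_P(T^{-1/2}).\qquad∎$$

**Proof of Lemma B.5.** Suppose that a symmetric $W$ is orthogonal to every derivative of $\mathcal G$ at every interior point of $\Theta$. Then $\mathrm{tr}\{\mathcal G(A)W\}$ is constant on a ball.

The map $\mathcal G$ is obtained from the solution of a Lyapunov equation, so it is analytic on the open set of stable matrices. That set is connected, as the contraction $A_j\mapsto r^jA_j$, $0\le r\le1$, shows. Hence $\mathrm{tr}\{\mathcal G(A)W\}$ is constant on all of it.

For any vector $v$, take $A_1=\varepsilon ev^\top/\|e\|^2$ and $A_j=0$ for $j\ge2$. Then
$$\mathrm{tr}\{\mathcal G(A)W\}=e^\top We+\varepsilon^2v^\top Wv+O(\varepsilon^4).$$
So $v^\top Wv=0$ for all $v$, and $W=0$. The derivatives therefore span the symmetric matrices. ∎
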